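# Lower bounds on the chi measure and the signed distance to ill-posedness, and the extremality of root systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\in\mathbb R^{m\times n}$ have full column rank and non-zero, pairwise non-parallel rows. We show that $\bar\chi(A)\ge\sqrt{2/\pi}\,(m/n)^{3/2}$, and that $\chi(A)\ge \sqrt{2/\pi}\,m/n$ when the rows have unit length. The unit positive roots of every irreducible finite reflection group attain both bounds within a factor of $1.26$. When $A$ is also integer we obtain an exact result: the signed distance to ill-posedness over integer right-hand sides is at most $n/(2m)$. Equality holds if and only if the rows of $A$ and $-A$ form a crystallographic root system whose irreducible components have the same Coxeter number. This inequality contains Heller's theorem on totally unimodular matrices and the Erdős–Gallai theorem on long cycles.

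## 1 Introduction

We study how well conditioned a system of $m$ linear constraints in $n$ variables can be. We consider the chi measure $\chi(A)$ of weighted least squares and its variant $\bar\chi(A)$ [10, 22, 23], the Hoffman constant $H(A)$ [13], and Renegar's distance to ill-posedness $\mathcal R(A)$ [21]. The measure $\bar\chi(A)$ governs the running time of the Vavasis–Ye algorithm [24], which has motivated work on reducing it by rescaling [6]. Call $A$ *simple* if its rows are non-zero and pairwise non-parallel. Some such assumption is needed for a lower bound, because repeating the rows of the identity matrix leaves $\chi$ equal to one.

Dadush, Eisenbrand, Pinchasi, Rothvoss, and Singer [5] asked how many rows a simple real matrix with a bounded condition measure can have. For $n\ge4$ they proved $m\le\pi n^4\kappa$, where $\kappa\le\bar\chi(A)$ is the circuit imbalance measure. Their proof excludes long lines from the matroid of $A$, an approach developed further by Kroeker and Lund [17]. For integer matrices with subdeterminants bounded by $\Delta$, the question goes back to Heller [12], and Pribytkova, Gribanov, Taletskii, and Moiseev [20] recently proved the bound $O(n^2\Delta)$. A bound in terms of $\kappa$ must grow at least quadratically in $n$ and linearly in $\kappa$ [5].

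Our first result (Theorem 1) shows that the chi measures obey a different law. Every simple full column rank matrix satisfies
$$m\le(\pi/2)^{1/3}\,n\,\bar\chi(A)^{2/3}.$$
Both exponents are optimal, and the constant $(\pi/2)^{1/3}\approx1.162$ cannot be replaced by one below $(\pi^2/8)^{1/3}\approx1.073$. The proof starts from the identity of Peña, Vera, and Zuluaga [19] between $1/\chi(A)$ and the smallest distance to ill-posedness among the feasible signings of $A$. That identity says that a small $\chi(A)$ forces every cell cut out by the rows of $A$ to be wide. Wide cells have little boundary relative to their volume, while each row contributes a fixed amount of boundary.

On a torus the same comparison loses nothing. It yields our second result (Theorem 2), a sharp inequality for simple integer matrices whose equality cases are root systems. This result concerns perturbations of an integer right-hand side. We do not determine the exact constant for $\chi$ itself.

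The ingredients of our proofs have precedents. Comparing surface, volume, and inradius by means of pyramids is classical, and sums of such measurements over the cells of an arrangement appear in the work of Klivans and Swartz [16]. Our analysis of equality uses radial isotropic position [2, 11, 15] and an extremal choice of cell modelled on Bang's lemma [1]. Other extremal properties of reflection arrangements, involving incidences and inscribed zonotopes, are studied in [7, 8, 18].

## 2 Definition of the condition measures

Let $A\in\mathbb R^{m\times n}$ have full column rank and rows $a_1^{\mathsf T},\dots,a_m^{\mathsf T}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf 1$ for the all-ones vector. For $d\in\mathbb R^m_{++}$ let $A_d^\dagger=(A^{\mathsf T}\operatorname{Diag}(d)A)^{-1}A^{\mathsf T}\operatorname{Diag}(d)$. The *chi measures* are
$$\chi(A)=\sup_d\|A_d^\dagger\|,\qquad \bar\chi(A)=\sup_d\|AA_d^\dagger\|.$$
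If the columns of $Q$ form an orthonormal basis of the range of $A$, then $\bar\chi(A)=\chi(Q)$.

The *Hoffman constant* $H(A)$ is the least constant such that
$$\operatorname{dist}(u,\{x:Ax\le b\})\le H(A)\,\|(Au-b)_+\|$$
for all $u$ and all $b$ with $Ax\le b$ feasible. If $Ax<0$ is feasible, the *distance to ill-posedness* $\mathcal R(A)$ is the infimum of $\|\Delta A\|$ over all $\Delta A$ that make $(A+\Delta A)x<0$ infeasible. As in [19], put
$$\mathbf A=\begin{bmatrix}A\\-A\end{bmatrix},\qquad \mathbb D(A)=\{\hat A=\operatorname{Diag}(d)A:\ d\in\{-1,1\}^m,\ \hat Ax<0\text{ is feasible}\}.$$

The next proposition collects the known facts that we need. Identity (1) is from [10], identity (2) combines [19, Propositions 1 and 3], and identity (3) is [19, Theorem 1].

**Proposition 1.** *Let $A$ have full column rank and non-zero rows. Then*
$$\chi(A)=\max\{\|A_J^{-1}\|: A_J\text{ a non-singular }n\times n\text{ submatrix of }A\},\tag{1}$$
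$$\mathcal R(\hat A)=\min\{\|\hat A^{\mathsf T}v\|: v\ge0,\ \|v\|=1\}\quad\text{for all }\hat A\in\mathbb D(A),\tag{2}$$
$$\chi(A)=H(\mathbf A)=\max_{\hat A\in\mathbb D(A)}\frac1{\mathcal R(\hat A)}.\tag{3}$$

For integer $A$ we also consider perturbations of the right-hand side. Let $\rho(A)$ be the largest $t$ such that, for all $b\in\mathbb Z^{2m}$,
$$\mathbf Ax<b\text{ is feasible}\quad\Longrightarrow\quad \mathbf Ax\le b-t\mathbf 1\text{ is feasible}.$$
Thus $\rho(A)$ is the smallest $\ell_\infty$-distance to infeasibility of a strictly feasible integer right-hand side, when each row may be used with either sign.

A *circuit* of $A$ is a non-zero solution of $A^{\mathsf T}g=0$ with minimal support and coprime integer entries. Let $h(A)$ be the largest $\ell_1$-norm of a circuit, with $h(A)=2$ if there is no circuit.

## 3 Lower bounds for real matrices

Let $B$ be the unit ball of $\mathbb R^n$, let $\omega_n$ be its volume (with $\omega_0=1$), and put
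$$c_n=\frac{2\omega_{n-1}}{\sqrt n\,\omega_n}=\frac{2\,\Gamma(n/2+1)}{\sqrt{\pi n}\,\Gamma(n/2+1/2)}.$$
Log-convexity gives $\Gamma(n/2+1/2)^2\le\Gamma(n/2)\Gamma(n/2+1)$, and hence $c_n\ge\sqrt{2/\pi}$.

For simple $A$ let $s(A)=\sum_i1/\|a_i\|$ and $L_i=\{x:a_i^{\mathsf T}x=0\}$. Define a *random signing* $\hat A=\operatorname{Diag}(d)A$ as follows. Pick an index $i$ with probability $1/(s(A)\|a_i\|)$ and a point $x$ uniformly in $B\cap L_i$. Set $d_j=-\operatorname{sign}(a_j^{\mathsf T}x)$ for $j\ne i$, and choose $d_i=\pm1$ by a fair coin. Almost surely $\hat A\in\mathbb D(A)$.

**Theorem 1.** *(a) Let $A\in\mathbb R^{m\times n}$ be simple and have full column rank. The random signing satisfies $\mathbb E\,\mathcal R(\hat A)\le n/(c_n s(A))$. Furthermore,*
$$\chi(A)=H(\mathbf A)\ge\frac{c_n}{n}\sum_{i=1}^m\frac1{\|a_i\|}\qquad\text{and}\qquad\bar\chi(A)\ge c_n\Big(\frac mn\Big)^{3/2}.\tag{4}$$

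*(b) Let the rows of $A$ be the unit positive roots of an irreducible finite reflection group of rank $n$, and let $h=2m/n$ be its Coxeter number. Then*
$$\chi(A)=\frac1{\sqrt2\,\sin(\pi/2h)},\qquad\bar\chi(A)=\sqrt{\frac mn}\;\chi(A).\tag{5}$$

The values in (5) exceed $\sqrt{2/\pi}\,m/n$ and $\sqrt{2/\pi}\,(m/n)^{3/2}$ by the factor $\sqrt\pi/(h\sin(\pi/2h))$. This factor decreases from $\sqrt{\pi/2}<1.26$ at $h=2$ to the limit $2/\sqrt\pi<1.13$.

The bounds are also nearly attained for all $m\ge n$ when $n$ is even. Take a block diagonal matrix with $n/2$ blocks, each formed by the unit normals of between $2$ and $\lceil2m/n\rceil$ equally spaced lines in the plane. Each chi measure of this matrix is the maximum over its blocks. Hence the least value of $\bar\chi$ on simple full column rank $m\times n$ matrices lies between
$$\sqrt{2/\pi}\,(m/n)^{3/2}\quad\text{and}\quad\big(2\sqrt2/\pi+o(1)\big)(m/n)^{3/2}$$
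as $m/n\to\infty$, uniformly in even $n$.

Row scalings and changes of variables preserve simplicity, so neither can bring $\bar\chi$ below (4). The signings are essential: by (2), every non-negative matrix with unit rows has $\mathcal R(A)=1$, however many rows it has.

The proof of Theorem 1 combines two propositions. The first finds a deep point in each cell. A direct use of Hoffman's bound would give $\sqrt m$ in place of $\sqrt n$, which is too weak for our purpose.

**Proposition 2.** *Let $A\in\mathbb R^{m\times n}$ have full column rank. For each $\hat A\in\mathbb D(A)$ there is $z$ with $\hat Az\le-\mathbf 1$ and $\|z\|\le\sqrt n/\mathcal R(\hat A)$.*

*Proof.* Let $z\neq0$ be the solution of $\hat Az\le-\mathbf 1$ of least norm. The optimality conditions give $z=-\hat A^{\mathsf T}v$ for some $v\ge0$ supported on the tight rows. By Carathéodory's theorem we can take $v$ with at most $n$ non-zero entries. Then (2) yields
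$$\|z\|^2=-v^{\mathsf T}\hat Az=\|v\|_1\le\sqrt n\,\|v\|\le\sqrt n\,\|z\|/\mathcal R(\hat A).\qquad\square$$

The second proposition is the classical pyramid bound.

**Proposition 3.** *Let $P\subseteq\mathbb R^n$ be a convex body and $c\in P$. Let $M_1,\dots,M_k$ be distinct hyperplanes that miss the interior of $P$. Then*
$$\sum_{j=1}^k\operatorname{dist}(c,M_j)\operatorname{vol}_{n-1}(P\cap M_j)\le n\operatorname{vol}_n(P).$$
*Equality holds if $P$ is a polytope and the $M_j$ are its facet hyperplanes.*

*Proof.* Each non-zero term is $n$ times the volume of the pyramid with apex $c$ and base $P\cap M_j$. A ray from $c$ through an interior point of that pyramid leaves $P$ in the relative interior of the base. The bases are distinct faces of $P$, so the pyramids have disjoint interiors. They lie in $P$, and in the polytope case they cover it. $\square$

*Proof of Theorem 1.* (a) For $\hat A\in\mathbb D(A)$ let $P_{\hat A}=\{x\in B:\hat Ax\le0\}$. These convex bodies cover $B$ and have disjoint interiors. The random signing equals $\hat A$ with probability
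$$p(\hat A)=\frac1{2\omega_{n-1}s(A)}\sum_{i=1}^m\frac{\operatorname{vol}_{n-1}(P_{\hat A}\cap L_i)}{\|a_i\|}.$$
Take $z$ from Proposition 2 and put $c=z/\|z\|$. Then $c\in P_{\hat A}$, and for every $i$
$$\operatorname{dist}(c,L_i)\ge\frac{\mathcal R(\hat A)}{\sqrt n\,\|a_i\|}.$$
The hyperplanes $L_i$ are distinct because $A$ is simple. Proposition 3 therefore gives
$$\frac{2\omega_{n-1}s(A)}{\sqrt n}\;p(\hat A)\,\mathcal R(\hat A)\le n\operatorname{vol}_n(P_{\hat A}).$$
Summing over $\mathbb D(A)$ proves the bound on $\mathbb E\,\mathcal R(\hat A)$. Together with (3), this gives the first part of (4).

For the second part, choose a non-singular $T$ such that $Q=AT$ has orthonormal columns. Then $Q$ is simple, and its rows satisfy $\sum_i\|q_i\|^2=n$. Convexity of $u\mapsto u^{-1/2}$ gives $s(Q)\ge m\sqrt{m/n}$. Hence $\bar\chi(A)=\chi(Q)\ge c_n(m/n)^{3/2}$.

(b) The rows of any $\hat A\in\mathbb D(A)$ form a positive system of roots. We use the following standard facts [4, 14]. The simple roots of that system form a basis, and every positive root has non-negative coordinates in this basis. The Gram matrix $G$ of the simple roots has non-positive off-diagonal entries, and its smallest eigenvalue is $\lambda=1-\cos(\pi/h)$.

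Let $u_i\ge0$ be the coordinate vector of row $i$ of $\hat A$. Then $1=u_i^{\mathsf T}Gu_i\le\|u_i\|^2$. For $v\ge0$ and $u=\sum_iv_iu_i$ it follows that
$$\|\hat A^{\mathsf T}v\|^2=u^{\mathsf T}Gu\ge\lambda\|u\|^2\ge\lambda\sum_iv_i^2\|u_i\|^2\ge\lambda\|v\|^2.$$
Thus $\chi(A)\le\lambda^{-1/2}$ by (2) and (3). Taking the simple roots in (1) gives the reverse inequality, and $\lambda=2\sin^2(\pi/2h)$.

Finally, the symmetric matrix $A^{\mathsf T}A$ commutes with an irreducible group and has trace $m$, so it equals $(m/n)I$. Hence $\bar\chi(A)=\chi(\sqrt{n/m}\,A)=\sqrt{m/n}\,\chi(A)$. $\square$

## 4 An exact bound for integer matrices

By a *root system* we mean a reduced crystallographic root system with respect to some inner product on $\mathbb R^n$. This is a finite spanning set $\Phi$ of non-zero vectors such that, for all $a,b\in\Phi$,

- the only multiples of $a$ in $\Phi$ are $\pm a$;
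- the number $k=2\langle a,b\rangle/\langle b,b\rangle$ is an integer;
- the reflected vector $a-kb$ belongs to $\Phi$.

**Theorem 2.** *Let $A\in\mathbb Z^{m\times n}$ be simple and have full column rank. Then*
$$\frac1{\rho(A)}=h(A)\ge\frac{2m}n.\tag{6}$$
*Equality holds if and only if $\{\pm a_1,\dots,\pm a_m\}$ is a root system whose irreducible components all have the same Coxeter number. That number is then $h(A)$.*

Inequality (6) contains two classical theorems.

- The circuits of the oriented incidence matrix of a simple graph are its cycles. Deleting one column per connected component gives full column rank. So a graph on $\nu$ vertices with no cycle longer than $\ell\ge2$ has at most $\ell(\nu-1)/2$ edges. This is the theorem of Erdős and Gallai [9].
- If all $n\times n$ subdeterminants of $A$ are at most $\Delta$ in absolute value, then Cramer's rule gives $h(A)\le(n+1)\Delta$. Hence $m\le\Delta\binom{n+1}2$. The case $\Delta=1$ is Heller's theorem [12].

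The proof of Theorem 2 uses three further propositions. The first is the identity in (6).

**Proposition 4.** *If $A\in\mathbb Z^{m\times n}$ is simple and has full column rank, then $\rho(A)=1/h(A)$.*

*Proof.* The extreme rays of the cone $\{y\ge0:\mathbf A^{\mathsf T}y=0\}$ are generated by the vectors $(e_i,e_i)$ and by the vectors $(g_+,(-g)_+)$ for circuits $g$. The largest $\ell_1$-norm of these generators is $h(A)$.

If $b$ is integer and $\mathbf Ax<b$ is feasible, then each generator $y$ has $y^{\mathsf T}b\ge1$. So $y^{\mathsf T}(b-\mathbf 1/h(A))\ge0$, and Farkas' lemma gives $\rho(A)\ge1/h(A)$.

Conversely, let $y$ be a generator with support $K$. Its entries are coprime, so there are integers $b_j$, $j\in K$, with $y_K^{\mathsf T}b_K=1$. Up to scaling, $y_K$ is the only dependence among the rows of $\mathbf A_K$. Hence $\mathbf A_Kx=b_K-\mathbf 1/\|y\|_1$ has a solution. If we take large integers for the other entries of $b$, then $\mathbf Ax<b$ is feasible. On the other hand, $y$ certifies that $\mathbf Ax\le b-t\mathbf 1$ is infeasible for $t>1/\|y\|_1$. $\square$

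Call the hyperplanes $\{x:a_i^{\mathsf T}x=\ell\}$, $\ell\in\mathbb Z$, the *walls* of row $i$. Different rows of a simple matrix have no wall in common. The *alcoves* are the connected components of the complement of all walls. Each has the form $\{x:k<Ax<k+\mathbf 1\}$ with $k\in\mathbb Z^m$, and is bounded when $A$ has full column rank.

Suppose a facet of an alcove $P$ lies in the wall $a_i^{\mathsf T}x=\ell$. The *slack* of a point $x$ at that facet is $\pm(a_i^{\mathsf T}x-\ell)$, with the sign that makes it positive on $P$. A point $c$ is *$t$-deep* if $\operatorname{dist}(a_i^{\mathsf T}c,\mathbb Z)\ge t$ for all $i$.

**Proposition 5.** *Let $A\in\mathbb Z^{m\times n}$ be simple and have full column rank, and let $0<t\le1/h(A)$. Then $2tm\le n$. If $2tm=n$, then each alcove $P$ contains exactly one $t$-deep point $c_P$, and $c_P$ has slack exactly $t$ at every facet of $P$.*

*Proof.* By Proposition 4, each alcove contains a $t$-deep point. Choose one alcove from each of the finitely many orbits under translation by $\mathbb Z^n$, and any $t$-deep point in each chosen alcove. The volumes of these alcoves add up to one.

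The walls of row $i$ are spaced $1/\|a_i\|$ apart, so they have $(n-1)$-volume $\|a_i\|$ per unit of volume. Almost every point on them borders exactly two alcoves. Therefore the facets of the chosen alcoves that lie in these walls have total $(n-1)$-volume $2\|a_i\|$.

A $t$-deep point is at distance at least $t/\|a_i\|$ from every wall of row $i$. Summing the identity in Proposition 3 over the closures of the chosen alcoves gives
$$n\ge\sum_{i=1}^m\frac t{\|a_i\|}\cdot2\|a_i\|=2tm.$$
Equality forces each chosen point to have slack exactly $t$ at every facet. These slacks determine the point, because the facet normals span $\mathbb R^n$. $\square$

Proposition 5 also applies, with the same $t$, to any non-empty subset $F$ of the rows. Indeed, we can write those rows in a basis of the lattice they generate, and this creates no new circuits. If they span a subspace $U$, we obtain
$$2t|F|\le\dim U.\tag{7}$$
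In case of equality, consider an alcove of $F$ in $\mathbb R^n$ and its points that are $t$-deep with respect to $F$. All of them have the same orthogonal projection onto $U$, and they have slack $t$ at each facet of that alcove.

The last proposition is the existence of radial isotropic position [2, 15]; see also [11].

**Proposition 6.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be non-zero. Suppose each subspace $U$ with $0<\dim U<n$ contains fewer than $m\dim U/n$ of them. Then there is a non-singular $T$ such that*
$$\sum_{i=1}^m\frac{(Ta_i)(Ta_i)^{\mathsf T}}{\|Ta_i\|^2}=\frac mn I.$$

*Proof of Theorem 2.* Propositions 4 and 5 give (6). Let $\Phi=\{\pm a_1,\dots,\pm a_m\}$.

Suppose first that $\Phi$ is a root system whose components have Coxeter number $h$. Then $m=nh/2$, the positive roots have heights between $1$ and $h-1$, and the affine Weyl group acts transitively on the alcoves [3, 14]. The point at which every simple root takes the value $1/h$ is therefore $(1/h)$-deep, and every alcove contains such a point. For integer $b$, a non-empty set $\{x:\mathbf Ax<b\}$ contains an alcove. Hence $\rho(A)\ge1/h=n/(2m)$, and equality holds in (6).

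For the converse we prove the following by induction on $n$: if $t\le1/h(A)$ and $2tm=n$, then $\Phi$ is a root system. The case $n=1$ is immediate. The induction step rests on three claims, in which $c_P$ is the point given by Proposition 5.

**Claim 1.** *Let $U$ be a subspace spanned by rows with $0<\dim U<n$, and let $F$ be the set of all rows in $U$. If equality holds in (7), then the remaining rows span a complement of $U$.*

**Claim 2.** *Suppose (7) is strict for every such $U$. Then, after a linear change of coordinates, $c_{P'}$ is the mirror image of $c_P$ in the common wall whenever the alcoves $P$ and $P'$ share a facet.*

**Claim 3.** *The mirror property in Claim 2 implies that $\Phi$ is a root system.*

In the situation of Claim 1, equality in (7) holds for both $F$ and its complement. By induction each part yields a root system. Their union is a root system once the two subspaces are declared orthogonal. In the other situation, Claims 2 and 3 apply. This completes the induction.

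Now take $t=1/h(A)$. By (7), each irreducible component of $\Phi$ has Coxeter number at most $h(A)$. The average of these numbers, weighted by rank, is $2m/n=h(A)$. So they all equal $h(A)$. It remains to prove the claims.

*Proof of Claim 1.* Suppose the claim fails. Choose a minimal set $J$ of rows outside $F$ whose span meets $U$ non-trivially. These rows are linearly independent, and $|J|\ge2$. By minimality their span meets $U$ in a line, generated by a vector
$$u=\sum_{j\in J}g_ja_j$$
with non-zero coprime integers $g_j$. Choose integers $\beta_j$ with $\sum_jg_j\beta_j=1$, and let
$$X=\{x:a_j^{\mathsf T}x=\beta_j\text{ for }j\in J\}.$$
Then $u^{\mathsf T}x=1$ on $X$. Pick $x_0\in X$ that lies only on those walls that contain all of $X$. Pick $d$ with $g_ja_j^{\mathsf T}d>0$ for $j\in J$ and $a_i^{\mathsf T}d\ne0$ for all $i$.

For small $\varepsilon>0$ let $P^\pm$ be the alcove containing $x_0\pm\varepsilon d$, and let $c^\pm=c_{P^\pm}$. These points are $t$-deep, so
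$$\pm(u^{\mathsf T}c^\pm-1)=\pm\sum_{j\in J}g_j(a_j^{\mathsf T}c^\pm-\beta_j)\ge t\|g\|_1\ge2t.\tag{8}$$

If $x_0$ lies on no wall of $F$, then $P^+$ and $P^-$ lie in the same alcove of $F$. Equality in (7) then gives $u^{\mathsf T}c^+=u^{\mathsf T}c^-$, contrary to (8).

Otherwise $x_0$ lies on a wall $a_f^{\mathsf T}x=\ell$ with $f\in F$. This wall contains $X$, so $a_f$ lies in the span of the rows in $J$. Hence $a_f=\ell u$, and $\ell$ is a non-zero integer. Since $A$ is simple, this is the only wall of $F$ through $x_0$. It therefore supports a facet of the alcove of $F$ that contains $P^+$. Equality in (7), together with (8), now gives the contradiction
$$t=|a_f^{\mathsf T}c^+-\ell|=|\ell|\,|u^{\mathsf T}c^+-1|\ge2t.$$

*Proof of Claim 2.* The hypothesis of Proposition 6 holds. Replace $a_i$ by $Ta_i$ and $x$ by $T^{-\mathsf T}x$. This preserves slacks, and the alcoves remain periodic under a lattice. We now have
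$$2t\sum_i\frac{a_ia_i^{\mathsf T}}{\|a_i\|^2}=I.$$
For an alcove $P=\{x:k<Ax<k+\mathbf 1\}$ consider the weighted least-squares problem
$$\varphi(P)=\min_x\sum_i\frac{(a_i^{\mathsf T}x-k_i-\frac12)^2}{\|a_i\|^2}.$$
Its solution and value are
$$y_P=2t\sum_i\frac{(k_i+\frac12)\,a_i}{\|a_i\|^2},\qquad\varphi(P)=\sum_i\frac{(k_i+\frac12)^2}{\|a_i\|^2}-\frac{\|y_P\|^2}{2t}.$$

Let $P'$ share a facet with $P$ in a wall of row $f$. Changing the sign of $a_f$ affects neither $y_P$ nor $\varphi(P)$, so we may assume that this wall is $a_f^{\mathsf T}x=k_f$. Passing to $P'$ lowers $k_f$ by one and leaves the other entries of $k$ unchanged. Hence
$$y_{P'}=y_P-\frac{2t\,a_f}{\|a_f\|^2},\qquad\varphi(P')-\varphi(P)=\frac{2\,(a_f^{\mathsf T}y_P-k_f-t)}{\|a_f\|^2}.\tag{9}$$

By periodicity, $\varphi$ attains its maximum at some alcove $P$. By (9), the slack of $y_P$ is at most $t$ at every facet of $P$. The slack of $c_P$ equals $t$ at every facet. Thus $c_P-y_P$ is a recession direction of the bounded set $P$, and so $y_P=c_P$.

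Now (9) shows that every neighbor of $P$ also maximizes $\varphi$. Any two alcoves are joined by a chain of neighbors, so $y_P=c_P$ for all $P$. Since $c_P$ has slack $t$, the first identity in (9) is the mirror property.

*Proof of Claim 3.* It suffices to check the root system axioms in each plane $\Pi$ spanned by two rows. Let $S$ be the set of rows in $\Pi$, and let $S(x)=\{i\in S:a_i^{\mathsf T}x\in\mathbb Z\}$.

Suppose $|S(x)|\ge2$. After adding a generic vector of $\Pi^\perp$ to $x$, we may assume that no row outside $S$ has a wall through $x$. The lines $a_i^\perp\cap\Pi$, $i\in S(x)$, cut $\Pi$ into $2|S(x)|$ sectors. These correspond to the alcoves around $x$, and the two sides of a sector correspond to facets of its alcove.

Consider a sector with inward normals $a,b\in\Phi$ and alcove $P$. The orthogonal projection of $c_P-x$ onto $\Pi$ is the point $p$ with
$$a^{\mathsf T}p=b^{\mathsf T}p=t.\tag{10}$$
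The points $p$ of adjacent sectors are mirror images, so all these points have the same norm $r$. Two adjacent sectors have total angle at most $\pi$. Hence their points make the same acute angle with the common ray. If that ray lies in $a_i^\perp$, this angle is $\arcsin(t/(r\|a_i\|))$. Adding the angles around the origin gives
$$\sum_{i\in S(x)}\arcsin\frac t{r\|a_i\|}=\frac\pi2.\tag{11}$$

Now fix a sector of $S(0)=S$ with inward normals $a,b$. We show that every row in $S$ is an integer combination of $a$ and $b$. Otherwise there is a point $x$ with $a^{\mathsf T}x,\,b^{\mathsf T}x\in\mathbb Z$ and $S(x)\subsetneq S$. Our sector is also a sector of $S(x)$, so by (10) the number $r$ is the same for $S$ and $S(x)$. But then (11) cannot hold for both sets.

The adjacent sector across $b^\perp$ has inward normals $-b$ and some $a'\in\Phi$. By the previous paragraph, $\{a,b\}$ and $\{a',b\}$ generate the same lattice. Both $a$ and $a'$ are positive on the common ray, so $a'=a-kb$ with $k\in\mathbb Z$. Applying (10) in the adjacent sector gives
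$$t=(a-kb)^{\mathsf T}\Big(p-\frac{2t\,b}{\|b\|^2}\Big)=t+kt-\frac{2t\,a^{\mathsf T}b}{\|b\|^2}.$$
Thus $2a^{\mathsf T}b/\|b\|^2=k$ is an integer, and $a'$ is the reflection of $a$ in $b^\perp$. By symmetry, $2a^{\mathsf T}b/\|a\|^2$ is an integer as well.

We have shown that the reflection in each ray exchanges the two adjacent sectors together with their inward normals. Hence the $|S|$ lines are equally spaced. Their reflections generate a dihedral group $W$ that acts simply transitively on the sectors, and $\Phi\cap\Pi=Wa\cup Wb$. In particular, $\Phi\cap\Pi$ is closed under its reflections.

Finally, let $e,e'\in\Phi\cap\Pi$, say with $e'=wb$ and $w\in W$. Since $w^{-1}e\in\mathbb Za+\mathbb Zb$, the number
$$\frac{2e^{\mathsf T}e'}{\|e'\|^2}=\frac{2(w^{-1}e)^{\mathsf T}b}{\|b\|^2}$$
is an integer. The case $e'=wa$ is the same. The set $\Phi$ is reduced because $A$ is simple. $\square$

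## 5 Conclusion

For a simple full column rank matrix $A\in\mathbb R^{m\times n}$ we proved
$$\bar\chi(A)\ge\sqrt{\frac2\pi}\Big(\frac mn\Big)^{3/2},\qquad \chi(A)=H(\mathbf A)\ge\sqrt{\frac2\pi}\,\frac mn,\qquad\frac1{\rho(A)}\ge\frac{2m}n,$$
where the second bound assumes unit rows and the third assumes integer entries. Irreducible reflection groups come within a factor of $1.26$ of the first two bounds. Root systems with a single Coxeter number are exactly the equality cases of the third.

The exact constants in the first two bounds remain open. Identity (5) and Theorem 2 lead us to conjecture that every simple full column rank matrix with unit rows satisfies
$$\chi(A)\ge\frac1{\sqrt2\,\sin(\pi n/4m)},$$
with equality only for reflection groups. For $n=2$ this holds because two of the $m$ lines make an angle of at most $\pi/m$. For general $n$, Theorem 1 proves the inequality only up to the factor $1.26$.
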